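# On Proving the Competitive Ratio of Online Data Pricing by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zheng, Peng, Wu, Tang and Chen showed that their pricing mechanism ARETE-PR is $(1+\epsilon)$-competitive in expected revenue for single-data queries, on every fixed sequence of valuations in $[1,\delta]$ whose optimal fixed-price revenue is at least $\theta(\epsilon)\,\delta\log\log\delta$. We give a short, self-contained proof of this theorem for the unchanged mechanism. It replaces the exponential-weights regret calculation by averaging one identity. The same argument applies to a second mechanism, which has no exploration step and needs optimal revenue only of order $\delta\epsilon^{-3}\log(2/\epsilon)$. This dependence on $\delta$ is optimal, which answers a question of Zheng et al. We also derive their profit guarantee under a condition on acquisition costs that is weaker than the one their proof uses, and show that some such condition is necessary.

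**Index Terms**—Data Marketplace, Online Pricing, Competitive Analysis, Multi-Armed Bandits.

## 1 Introduction

A data vendor can sell the same commodity many times, but learns little from each transaction: she posts a price and sees only whether it is accepted. Zheng et al. [1] designed ARETE-PR for this situation. Their central result [1, Theorem 2] concerns any fixed sequence of single-data queries with valuations in a known range $[1,\delta]$. It says that the expected revenue is within a factor $1+\epsilon$ of the optimal fixed-price revenue $C^*$, provided that $C^*\ge\theta\delta\log\log\delta$ for a constant $\theta=\theta(\epsilon)$. Their profit guarantee is deduced from it.

The analysis faces two challenges. The first is that the revenue of unposted prices is never observed. The established proof [1]–[4] rescales estimated revenues into $[0,1]$, proves a full-information regret bound by linearizing exponentials and logarithms, and converts that bound back into actual revenue. The second challenge is that the candidate prices have very different sizes. A geometric exploration distribution compensates for this, but leaves a factor $\log\log\delta$ above the lower bound $\Omega(\delta)$. Closing that gap is left open in [1].

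In this paper, we track one number, the *level*, which by definition is at least the estimated revenue of every price. For each price, the level equals that estimate plus a gap. Averaging the increments of this identity over the prices shows that the collected revenue pays for the rise of the level, up to a telescoping term.

In the setting above, this gives three results.

- First, we prove [1, Theorem 2] for the original mechanism, including its discounts (Theorem 1). The telescoping term is exactly zero, and neither a regret bound nor a linearization is used.
- Second, we make the probability of a price inversely proportional to its gap. The exploration distribution, its parameter and the number of prices then drop out of the analysis, and the threshold becomes $O_\epsilon(\delta)$ (Theorem 2). This order is optimal, and ARETE-PR does not attain it (Theorem 3).
- Third, we pass from revenue to profit under an explicit condition on acquisition costs (Theorem 4). The condition covers the premise used in [1]. Without any condition, the profit statement is false.

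Section 2 fixes the model, Section 3 contains the mechanisms and all proofs, Section 4 credits earlier work, and Section 5 concludes. The results of [1] on other query types, arbitrage-freeness and reward sharing are not treated here.

## 2 Preliminaries

### 2.1 System Model

**Data Consumers:** There are $n$ consumers, who query one data commodity in turn. Consumer $i$ has a private valuation $v_i\in[1,\delta]$ and receives a discount factor $d_i\in(0,1]$, determined by the version of the data she needs. The sequence $(v_i,d_i)$ is arbitrary, but is fixed before any price is drawn. The vendor knows $\delta$ and need not know $n$.

**Data Charging:** At basic price $p$, consumer $i$ is asked to pay $d_ip$, and buys if this is at most $v_i$. The revenue is
$$r_i(p)=d_ip\cdot\mathbf 1[d_ip\le v_i]\in[0,p].$$
We write $c_i$ for the revenue that the mechanism collects from consumer $i$, and $\widehat C=\sum_i c_i$.

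### 2.2 Problem Formulation

**Revenue Maximization:** The benchmark is
$$C^*=\sup_{p\in[1,\delta]}C(p),\qquad C(p)=\sum_{i=1}^n r_i(p).$$
It grants the same discounts as the mechanism, as in the proof in [1]. When all $d_i=1$, it is the usual optimal fixed-price revenue.

**Definition 1.** *A mechanism is $(1+\epsilon)$-competitive on a sequence if $(1+\epsilon)\mathbf E[\widehat C]\ge C^*$.*

It suffices to consider $0<\epsilon\le1$. Since then $(1+\epsilon)(1-\epsilon/2)\ge1$, a mechanism is $(1+\epsilon)$-competitive whenever, for some $A$,
$$\mathbf E[\widehat C]\ge(1-3\epsilon/8)\,C^*-A\quad\text{and}\quad C^*\ge 8A/\epsilon.\tag{1}$$
To make thresholds meaningful for small $\delta$, we read $\log\log\delta$ as $1$ when $\delta\le e^e$.

**Profit Maximization:** The vendor passes a fraction $\tau\in[0,1)$ of her revenue to the data providers, and pays $\bar\phi\ge0$ for each observation she uses. Let $\widehat M$ be the expected number of observations she uses, and $M^*$ the number used by the offline optimum. The two profits are
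$$\widehat\Psi=(1-\tau)\mathbf E[\widehat C]-\bar\phi\widehat M,\qquad \Psi^*=(1-\tau)C^*-\bar\phi M^*.$$

## 3 Online Data Pricing

### 3.1 Design Rationale

Each candidate price has a *score*, an unbiased estimate of what it would have earned so far. We place a level above all the scores, and give each price a weight that decreases with its distance from the level. The level is chosen so that the weights sum to one.

In expectation, the level is then at least the revenue of every candidate price. It remains only to compare the level with the collected revenue, and we do so for every outcome of the random choices.

### 3.2 Online Pricing

Fix $\beta>0$. As in [1], the candidate prices are
$$p_k=(1+\beta)^{k-1},\qquad 1\le k\le K=\lfloor\log_{1+\beta}\delta\rfloor+1.$$
Put $P=\sum_kp_k$ and $\Delta=p_K/P$. Then $P\le\delta/\Delta$, and summing the geometric series gives $\Delta\ge\beta/(1+\beta)$.

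The scores start at $S_0(k)=0$. For consumer $i$, the vendor draws an index $k_i$ from a distribution $q_i$, posts $p_{k_i}$, collects $c_i=r_i(p_{k_i})$, and sets
$$S_i(k)=S_{i-1}(k)+\mathbf 1[k=k_i]\,\frac{c_i}{q_i(k)}.\tag{2}$$
Given positive decreasing functions $\psi_1,\dots,\psi_K$, the *level* $L_i$, the *gaps* $D_i(k)$ and the *weights* $f_i(k)$ are defined by
$$D_i(k)=L_i-S_i(k),\qquad f_i(k)=\psi_k(D_i(k)),\qquad\sum_kf_i(k)=1.\tag{3}$$
We consider two rules.

**Exponential Rule (ARETE-PR):** For $\alpha\in(0,1]$ and $\gamma\in(0,1)$, let
$$\psi_k(x)=e^{-\eta x},\qquad \eta=\frac{\gamma\Delta\ln(1+\alpha)}{\delta},\qquad q_i(k)=(1-\gamma)f_{i-1}(k)+\gamma\frac{p_k}{P}.$$
Here $f_i(k)$ is proportional to $(1+\alpha)^{\gamma\Delta S_i(k)/\delta}$, and $p_k/P=\Delta/(1+\beta)^{K-k}$. This is therefore exactly Algorithm 2 of [1].

**Reciprocal Rule:** For $\alpha\in(0,1)$, let
$$\psi_k(x)=\frac{p_k}{\alpha x}\quad(x>0),\qquad q_i(k)=f_{i-1}(k).$$

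Under either rule, $\sum_k\psi_k(L-S_i(k))$ is continuous and strictly decreasing in $L$. It tends to $0$ as $L\to\infty$, and its limit as $L\downarrow\max_kS_i(k)$ is at least $1$ (infinite for the reciprocal rule). So (3) determines a unique level, and $L_i\ge\max_kS_i(k)$.

The level never falls, since otherwise every gap would shrink and the weights would sum to more than one. Hence the gap of the posted price shrinks by at most the rise in its score:
$$D_i(k_i)\ge D_{i-1}(k_i)-\frac{p_{k_i}}{q_i(k_i)}.\tag{4}$$

### 3.3 Analysis

We bound the final level from below by the benchmark, and from above by the revenue.

**Lemma 1.** $\mathbf E[L_n]\ge C^*/(1+\beta)$.

*Proof.* Given the past, the increment in (2) has expectation $r_i(p_k)$. Thus $\mathbf E[L_n]\ge\mathbf E[S_n(k)]=C(p_k)$ for every $k$. Rounding any $p\in[1,\delta]$ down to a candidate price loses no buyer, and divides each payment by at most $1+\beta$. □

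**Lemma 2.** *If $f_i(k_i)\le\rho\,q_i(k_i)$ for every $i$, then*
$$L_n-L_0\le\rho\,\widehat C+\sum_k\int_{L_0}^{D_n(k)}\psi_k(x)\,dx.\tag{5}$$

*Proof.* A decreasing function satisfies $\psi(y)(y-x)\le\int_x^y\psi$, whichever of $x$ and $y$ is larger. Average the increments of $L=S(k)+D(k)$ with the new weights $f_i$:
$$
\begin{aligned}
L_i-L_{i-1}&=f_i(k_i)\frac{c_i}{q_i(k_i)}+\sum_kf_i(k)\big(D_i(k)-D_{i-1}(k)\big)\\
&\le\rho\,c_i+\sum_k\int_{D_{i-1}(k)}^{D_i(k)}\psi_k(x)\,dx.
\end{aligned}
$$
Sum over $i$, and use $D_0(k)=L_0$. □

We can now prove the theorem of Zheng et al.

**Theorem 1.** *On every fixed sequence, ARETE-PR satisfies*
$$\mathbf E[\widehat C]\ge\frac{1-\gamma}{1+\alpha}\left(\frac{C^*}{1+\beta}-\frac{\delta\ln K}{\gamma\Delta\ln(1+\alpha)}\right).\tag{6}$$
*With $\alpha=\beta=\gamma=\epsilon/8$, it is $(1+\epsilon)$-competitive whenever $C^*\ge\theta\delta\log\log\delta$, where $\theta$ depends only on $\epsilon$.*

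*Proof.* By (4), the gap of the posted price shrinks by at most $P/\gamma\le\ln(1+\alpha)/\eta$. Therefore
$$f_i(k_i)\le(1+\alpha)f_{i-1}(k_i)\le\frac{1+\alpha}{1-\gamma}\,q_i(k_i).$$
The integrals in (5) sum to $\eta^{-1}\sum_k(f_0(k)-f_n(k))=0$, so $L_n-L_0\le\frac{1+\alpha}{1-\gamma}\widehat C$. Since $L_0=(\ln K)/\eta$, Lemma 1 gives (6).

For the stated parameters, apply (1) with $A=(\ln K)/\eta=O_\epsilon(\delta\log\log\delta)$. □

Under the reciprocal rule, the hypothesis of Lemma 2 holds without any exploration.

**Theorem 2.** *On every fixed sequence, the reciprocal rule satisfies*
$$\mathbf E[\widehat C]\ge\frac{(1-\alpha)^2}{1+\beta}\,C^*-\frac P\alpha\ln\frac1\alpha.\tag{7}$$
*With $\alpha=\beta=\epsilon/8$, it is $(1+\epsilon)$-competitive whenever $C^*\ge1024\,\delta\,\epsilon^{-3}\ln(8/\epsilon)$.*

*Proof.* Here (4) reads $D_i(k_i)\ge(1-\alpha)D_{i-1}(k_i)$, so Lemma 2 applies with $\rho=1/(1-\alpha)$. We have $L_0=P/\alpha$ and $D_n(k)\le L_n$. The integrals in (5) therefore sum to at most
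$$L_0\ln\frac{L_n}{L_0}\le\alpha L_n-L_0+L_0\ln\frac1\alpha,$$
where we used $\ln y\le y-1$ at $y=\alpha L_n/L_0$. Thus (5) gives
$$(1-\alpha)L_n\le\frac{\widehat C}{1-\alpha}+L_0\ln\frac1\alpha,$$
and Lemma 1 gives (7).

For the stated parameters, $P\le2\delta/\beta$, so (1) applies with $A=128\,\delta\epsilon^{-2}\ln(8/\epsilon)$. □

This completes both revenue guarantees. The next theorem shows that each threshold has the right order in $\delta$. Part (a) is the known lower bound [1, Theorem 3], which we prove using the standard equal-revenue distribution.

**Theorem 3.** *(a) Let $c\ge1$ and $\delta\ge e^c$. If a posted-price mechanism satisfies $\mathbf E[\widehat C]\ge C^*/c-A$ on every sequence, then $A\ge\delta e^{-c}/c$.*

*(b) For ARETE-PR with $\beta\le1$ and any admissible $\alpha,\gamma$, some sequence has $C^*=\lfloor(\delta/2)\ln K\rfloor$ and $\mathbf E[\widehat C]\le C^*/\sqrt K$. Since $K>\log_2\delta$, no threshold $o(\delta\log\log\delta)$ gives it a constant ratio.*

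*Proof.* (a) Put $a=\delta e^{-c}$. Take one undiscounted consumer with a random valuation $v\in[a,\delta]$, where $\Pr[v\ge x]=a/x$ on that interval. Every price earns at most $a$ in expectation, while $C^*=v$ has mean $a(1+c)$. Averaging the guarantee over $v$ gives $A\ge a(1+c)/c-a=a/c$.

(b) Take $n=\lfloor(\delta/2)\ln K\rfloor$ consumers with $v_i=d_i=1$. Then $C^*=n$, and only $p_1$ sells. Let $w_i=e^{\eta S_i(1)}$. Posting $p_1$ multiplies $w_{i-1}$ by $e^x$, where $x=\eta/q_i(1)\le\ln2$. By convexity, $e^x\le1+x/\ln2$ in this range, so
$$\mathbf E[w_i]\le(1+\eta/\ln2)\,\mathbf E[w_{i-1}]\le(1+1/\delta)\,\mathbf E[w_{i-1}].$$
Hence $\mathbf E[w_i]\le e^{n/\delta}\le\sqrt K$ for all $i\le n$. Since $f_i(1)\le w_i/K$ and $p_1/P\le1/K$, each consumer buys with probability at most $1/\sqrt K$. □

Finally, we pass from revenue to profit.

**Theorem 4.** *Run either rule with the parameters that Theorem 1 or Theorem 2 prescribes for $\epsilon/2$, and suppose that $C^*$ meets the corresponding threshold. If*
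$$\epsilon(1-\tau)C^*\ge3\bar\phi\big((1+\epsilon)\widehat M-M^*\big),\tag{8}$$
*then $(1+\epsilon)\widehat\Psi\ge\Psi^*$.*

*Proof.* We have $(1+\epsilon)\mathbf E[\widehat C]\ge\frac{1+\epsilon}{1+\epsilon/2}C^*\ge(1+\epsilon/3)C^*$. Hence
$$(1+\epsilon)\widehat\Psi-\Psi^*\ge\frac\epsilon3(1-\tau)C^*-\bar\phi\big((1+\epsilon)\widehat M-M^*\big)\ge0.\qquad\square$$

The profit theorem of [1, Theorem 4] is stated without a cost condition, but its proof uses $M^*\ge(1+\epsilon)\widehat M$. That premise implies (8), so Theorem 4 recovers what that argument establishes. The premise does not follow from the greedy covering guarantee invoked there, which only bounds $\widehat M/M^*$ from above. Condition (8) is easier to meet. If there are $m$ providers and each is paid at most once, it holds as soon as $C^*\ge6\bar\phi m/(\epsilon(1-\tau))$.

Some cost condition is necessary. Let $K\ge2$, $\widehat M=M^*=1$, and $v_i=d_i=1$ for all $i$. Both rules sometimes post a price above $1$, so $\mathbf E[\widehat C]<C^*=n$. Choosing $\bar\phi=(1-\tau)\mathbf E[\widehat C]$ gives $\widehat\Psi=0<\Psi^*$, however large $n$ is.

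## 4 Related Work

**Online Pricing Mechanism:** Blum et al. [3] applied the Exp3 algorithm of Auer et al. [2] to posted prices. For fixed $\epsilon$, their additive loss is $O(\delta\log\delta\log\log\delta)$. Blum and Hartline [4] reduced it to $O(\delta\log\log\delta)$ by exploring non-uniformly, and obtained $O(\delta)$ when the seller observes the valuations. Zheng et al. [1] combined this pricing approach with versioning. The unbiased scores and the rounding in Lemma 1 come from this line of work.

Bubeck et al. [5] used multi-scale mirror descent to obtain additive loss roughly $\epsilon^{-2}p^*\log\delta$, where $p^*$ is the optimal price. Their bound is better than (7) when $p^*$ is much smaller than $\delta$, while (7) has the better worst-case dependence on $\delta$. Scaling the learning rate of each price by its size is taken from their work. We have not found an earlier $O_\epsilon(\delta)$ bound for posted prices on arbitrary sequences.

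**Adversarial Bandits:** Defining probabilities through a level is the implicit normalization of Audibert and Bubeck [6]. They observed that it includes exponential weights, and their analysis also involves integrals associated with the weight function, together with second-order expansions. Evaluating a step with the updated distribution is the "be the leader" idea used by Kalai and Vempala [7]. Lemma 2 combines these two ideas so that monotonicity suffices.

For the exponential rule, the level is the usual Exp3 potential, a scaled logarithm of the total weight. The simplification in Theorem 1 lies in how its increments are bounded. The reciprocal rule is follow-the-regularized-leader with a weighted log-barrier. Foster et al. [8] used the log-barrier for bandits, and Agarwal et al. [9] and Wei and Luo [10] used it with a separate learning rate for each arm. Those analyses go through mirror descent and carry a term logarithmic in the horizon. In Theorem 2, the corresponding logarithm is absorbed into the factor $1-\alpha$.

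## 5 Conclusion

For single-data queries and fixed consumer sequences, the revenue guarantee of ARETE-PR follows from averaging the identity $L=S(k)+D(k)$. With reciprocal weights, the same argument needs no exploration and lowers the threshold from order $\delta\log\log\delta$ to the optimal order $\delta$ for fixed $\epsilon$. Both guarantees extend to profit under condition (8). We do not claim that the dependence on $\epsilon$ is optimal.
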